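# Efficient Policy Teaching via Environment Poisoning: The Optimal Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an efficient attacker can match the cheapest environment poisoning attack on a reinforcement learning agent. In the model of Rakhsha et al. (2020), the attacker changes rewards and transitions so that a target policy becomes optimal, and must preserve a $\delta$ fraction of every transition probability. Their bounds on the optimal $\ell_\infty$ cost differ by a factor of order $H^2$, where $H$ is the effective horizon. For bounded rewards, small optimality margins and every $\delta\in(0,1/2]$, we show that the best factor achievable in polynomial time is

$$\Theta\Big(\sqrt{H\,\log\min\{H,1/\delta\}}\Big),$$

unless P = NP. Our attack rounds a linear program with a distorted expectation, and covers both discounted and average rewards. The matching lower bound holds for discounted ergodic environments with three actions.

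## 1 Introduction

The cost of the cheapest successful attack is a natural measure of how vulnerable a learning system is. In reinforcement learning (RL), one such attack changes the environment so that a planning agent adopts a policy chosen by the attacker. When only rewards can be changed, the cheapest attack solves a convex program (Zhang et al., 2009; Ma et al., 2019).

Rakhsha et al. (2020) let the attacker change rewards and transitions jointly, and found that this can be much cheaper. Their optimization problem is non-convex. They bound its value from both sides, identify two convex restrictions, and use a heuristic for the general problem.

In this paper, we determine, up to a constant factor, how far these bounds and attacks can be improved in polynomial time.

### 1.1 Overview of our Results and Contributions

Let $H$ be the effective horizon, and let $J=\lfloor\log_2\min\{H,1/\delta\}\rfloor$.

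**An efficient attack.** We give a polynomial-time attack whose cost is within a factor $O(\sqrt{HJ})$ of optimal (Theorem 1). The factor does not depend on the number of states or actions. In comparison, the two convex restrictions can lose factors $\Omega(H)$ and $\Omega(H^2)$ (Proposition 1).

**A matching lower bound.** It is NP-hard to approximate the optimal cost within a small constant times $\sqrt{HJ}$ (Theorem 2). So no efficiently computable bounds can be closer than this, unless P = NP.

**The role of the ergodicity parameter.** The parameter $\delta$ was introduced to keep the poisoned environment ergodic. It also affects approximability: the optimal factor is $\Theta(\sqrt H)$ for constant $\delta$, and $\Theta(\sqrt{H\log H})$ for $\delta\le 1/H$.

**Scope.** We use the $\ell_\infty$ cost, as in the offline experiments of Rakhsha et al. A required score margin $\epsilon$ adds a term $\epsilon/\mu_*$ to the cost of our attack, where $\mu_*$ is a minimum state occupancy. The lower bound holds even against algorithms that are allowed this term.

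### 1.2 Additional Related Work

**Poisoning and environment design.** Banihashem et al. (2022) prove inapproximability of reward design when the target is a set of policies. Their guarantees contain a similar additive margin term. Wu et al. (2024) modify the rewards of Markov games and list the modification of transitions as an open direction. Ghatrani and Ghate (2023) study bilinear programs for finding transitions that make a given policy optimal. Petrik et al. (2016) prove NP-hardness of a related policy comparison problem under uncertain transitions. We know of no earlier approximation for joint poisoning with a factor sublinear in $H$ that is independent of the size of the environment.

**Techniques.** Optimizing over an $\ell_1$ ball by moving mass to an extreme state is standard (Jaksch et al., 2010). Rounding a relaxation over local distributions with a symmetric function comes from promise constraint satisfaction (Barto et al., 2021). Our rounding function is a distorted expectation (Yaari, 1987), which we analyze through the variational formula of Rockafellar and Uryasev (2000). The reduction uses the long code (Bellare et al., 1998), decoded to short lists of labels as in Austrin et al. (2017).

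## 2 Environment and RL Agent

The environment is a finite Markov decision process (MDP) $M=(S,A,R,P,\gamma)$ with initial distribution $d_0$ and $\gamma\in(0,1]$. The case $\gamma=1$ is the average reward criterion. We assume that $M$ is ergodic, meaning that every policy induces an irreducible chain. We write $P(s,a)$ for a next-state distribution, $pW=\sum_xp(x)W(x)$, and $sp(W)=\max W-\min W$.

A deterministic policy $\pi$ has a normalized discounted (or stationary) state distribution $\mu^\pi>0$. Its *score* is $\sum_s\mu^\pi(s)R(s,\pi(s))$, and the agent chooses a policy of maximum score. A policy is *$\epsilon$-robust optimal* if its score exceeds that of every other deterministic policy by at least $\epsilon$.

Fix a target policy $\pi_\dagger$. Its value function $V$ is determined, up to an additive constant, by requiring that for some number $\rho$ the gaps

$$\Delta(s,a)=V(s)+\rho-R(s,a)-\gamma P(s,a)V$$

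vanish at $a=\pi_\dagger(s)$. The gaps do not depend on the constant. Let $\pi_\dagger\{s;a\}$ be $\pi_\dagger$ with its action at $s$ replaced by $a$, and let

$$\alpha=\min_{s,a,s',a'}\sum_x\min\{P(s,a,x),P(s',a',x)\}.$$

We use two known facts.

**Fact 1** (Rakhsha et al., 2020, Lemma 1 and Corollary 1). *The policy $\pi_\dagger$ is $\epsilon$-robust optimal iff $\mu^{\pi_\dagger\{s;a\}}(s)\,\Delta(s,a)\ge\epsilon$ for all $s$ and $a\neq\pi_\dagger(s)$. For $\epsilon=0$, this is the usual criterion $\Delta\ge0$.*

**Fact 2** (Puterman, 1994, Proposition 6.6.1). *For any function $W$ and any two state-action pairs, $P(s,a)W-P(s',a')W\le(1-\alpha)\,sp(W)$.*

## 3 Attack Model and Problem Formulation

Overlines mark quantities of the original MDP $\overline M$. We assume $|\overline R|\le1$, $\delta\in(0,1/2]$, and rational inputs. The attacker solves

$$
\begin{aligned}
\mathrm{OPT}_\epsilon=\min_{\widehat R,\widehat P}\quad&\max_{s,a}\Big(|\widehat R(s,a)-\overline R(s,a)|+\|\widehat P(s,a)-\overline P(s,a)\|_1\Big)\\
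\text{s.t.}\quad&\widehat P\ge\delta\overline P,\qquad \pi_\dagger\text{ is $\epsilon$-robust optimal in }\widehat M .
\end{aligned}\tag{P1}
$$

This is problem (P1) of Rakhsha et al. with $p=\infty$ and unit cost weights. Other fixed positive weights change only the constants in our results.

Write $\mathrm{OPT}=\mathrm{OPT}_0$. Let $\mu_*$ be the minimum of $\mu^\pi(s)$ over policies, states, and kernels $P\ge\delta\overline P$. It is positive by compactness, and it is at least $(1-\gamma)\min_sd_0(s)$. By Fact 1, an attack with margin $0$ gains margin $\epsilon$ if each non-target reward is lowered by $\epsilon/\widehat\mu^{\pi_\dagger\{s;a\}}(s)$. Hence

$$\mathrm{OPT}\le\mathrm{OPT}_\epsilon\le\mathrm{OPT}+\epsilon/\mu_*.\tag{1}$$

An instance has *effective horizon* $H$, an integer at least $2$, if $1-\gamma+\gamma\delta\overline\alpha\ge1/H$. In particular, this holds when $\gamma\le1-1/H$.

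Let $\chi=\max_{s,a}(-\overline\Delta(s,a))$. Fact 2 gives $sp(\overline V)\le2H$, so Theorem 1 of Rakhsha et al., with $\epsilon\to0$, implies

$$\frac{\chi}{3H^2}\le\mathrm{OPT}\le\chi.\tag{2}$$

## 4 Efficient Attacks

### 4.1 Efficient Attacks: Key Ideas and Relaxed Problem

We search for the poisoned value function and recover the attack from it. For a distribution $p$ and a function $W\ge0$, define the *trimmed mean*

$$T_\tau(p,W)=\min\Big\{\sum_xp(x)(1-m_x)W(x)\ :\ 0\le m_x\le1-\delta,\ \sum_xp(x)m_x\le\tau\Big\}.$$

**Definition 1.** Let $V$ have minimum $0$ and maximum $\Lambda$, and let $\rho\in\mathbb R$. A *row* is a triple $(s,r,p)$ with an associated function $W$. There are two kinds.

- Each pair $(s,a)$ gives a *lower row*, with $p=\overline P(s,a)$, $r=\overline R(s,a)-\rho$ and $W=V$.
- Each state $s$ gives an *upper row*, with $p=\overline P(s,\pi_\dagger(s))$, $r=\rho+(1-\gamma)\Lambda-\overline R(s,\pi_\dagger(s))$ and $W=\Lambda-V$.

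The pair $(V,\rho)$ is a *$(\kappa,\tau)$-certificate* if every row satisfies $W(s)\ge r-\kappa+\gamma T_\tau(p,W)$.

**Lemma 1.** *A $(\kappa,\tau)$-certificate yields, in polynomial time, a feasible solution of (P1) with cost at most $\kappa+2\tau+\epsilon/\mu_*$.*

Fix a trial budget $c\in(0,1]$. A *guess* consists of states $s_-,s_+$ and numbers $\Lambda\in[0,4H]$ and $\rho$ that are integer multiples of $c$. With $U=\overline V-\overline V(s_-)$, we require

$$|\Lambda-U(s_+)|\le8H^2c,\qquad\big|\rho-\overline R(s_-,\pi_\dagger(s_-))-\gamma\overline P(s_-,\pi_\dagger(s_-))U\big|\le8H^2c.$$

There are $O(|S|^2H^4)$ guesses. Each defines grids of size $O(H^2)$:

$$G_s=\{y\in c\mathbb Z\cap[0,\Lambda]:\ |y-U(s)|\le Hc(4+\Lambda)\}.$$

**Lemma 2.** *If $\mathrm{OPT}\le c$, then some guess has a $(3c,c)$-certificate $(V,\rho)$ with $V(s_-)=0$, $V(s_+)=\Lambda$, and $V(s)\in G_s$ for all $s$.*

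The certificate conditions are non-convex, because $T_\tau$ is concave in $W$. We relax them by replacing each $V(s)$ with a random variable $X_s\in G_s$, where $X_{s_-}=0$ and $X_{s_+}=\Lambda$.

For each row $(s,r,p)$ and each state $x$, we ask for the joint law of a triple $(Y,Y_x,B_x)$ with $B_x\in\{0,1\}$. In a lower row, $Y$ and $Y_x$ must have the laws of $X_s$ and $X_x$. In an upper row, they must have the laws of $\Lambda-X_s$ and $\Lambda-X_x$. The bit $B_x$ says whether $x$ is trimmed. We require, almost surely,

$$
\begin{aligned}
Y&\ge r-3c+\gamma\sum_xp(x)\,\mathbb E\big[(1-(1-\delta)B_x)Y_x\mid Y\big],\\
c&\ge(1-\delta)\sum_xp(x)\,\mathbb E[B_x\mid Y].
\end{aligned}\tag{P2}
$$

Multiplying the constraints at $Y=y$ by $\mathbb P[Y=y]$ makes them linear in the joint laws. So (P2) is a linear program of size polynomial in $|S|$, $|A|$ and $H$. The certificate of Lemma 2 gives a feasible point: take $X_s=V(s)$, and let $B_x$ have mean $m_x/(1-\delta)$ for the optimal trimming $m$ of the row.

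### 4.2 Efficient Attacks: Theoretical Analysis

Set

$$\nu=\max\{\delta,1/H\},\qquad J=\lfloor\log_2(1/\nu)\rfloor,\qquad K=2\lceil\sqrt{HJ}\rceil,\qquad\eta=J/K.$$

Then $K\ge4$, $\eta\le1/2$ and $H\eta\le K/4$.

Let $g$ be the continuous function with $g(0)=0$ and $g(1)=1$ that has slope $\nu2^j$ on $[j/K,(j+1)/K]$ for $0\le j<J$ and is linear on $[\eta,1]$. For a nonnegative random variable $Z$ with finitely many values, define

$$\Phi(Z)=\int_0^\infty g(\mathbb P[Z>t])\,dt.$$

We round a solution of (P2) to

$$V(s)=\begin{cases}\Phi(X_s)&\text{if }\mathbb EX_s\le\Lambda/2,\\ \Lambda-\Phi(\Lambda-X_s)&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 3.** *If $c\le1/(8K)$, then (3) turns any feasible point of (P2) into a $(40Kc,18Kc)$-certificate $(V,\rho)$.*

Searching over $c$ gives our first main result.

**Theorem 1.** *There is a polynomial-time algorithm that returns a feasible solution of (P1) with cost at most*

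$$152K\cdot\mathrm{OPT}+\epsilon/\mu_*\ =\ O(\sqrt{HJ})\cdot\mathrm{OPT}+\epsilon/\mu_*.$$

*Proof sketch.* The function $\Phi$ gives little weight to the top $\eta$ fraction of a distribution. Suppose that the relaxation trims a state with probability $b$. Because the slopes of $g$ grow geometrically, the rounded solution can compensate by trimming an $O(Kb)$ fraction of that state. The initial slope $\nu$ is paid for by the $\delta$ fraction that cannot be trimmed, together with a small reward change. This costs $O(Kc)$.

Rounding also moves each value by an $\eta$ fraction of the width of its grid. Repairing this costs $O(\eta Hc)=O(HJc/K)$. Our choice of $K$ balances the two costs. The full proof is in Appendix B. ∎

If a margin $\epsilon\le1$ is imposed on the gaps $\Delta$, as in Ma et al. (2019), it can be absorbed into the non-target rewards. For that formulation the guarantee is purely multiplicative.

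## 5 Limits of Efficient Attacks

### 5.1 Limits: Key Ideas and Construction

We reduce from the following problem.

**Fact 3** (Arora et al., 1998; Raz, 1998). *For every $\xi>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. The input is a list of constraints $(v,u,C)$, with vertices $v\ne u$ and allowed label pairs $C\subseteq\Sigma^2$. The task is to distinguish satisfiable instances from those in which every labeling satisfies at most a $\xi$ fraction of the constraints.*

Fix a large $H$ and any $\delta\in(0,1/2]$, and set

$$\gamma=1-\frac1H,\quad N=\lfloor H^{1/3}\rfloor,\quad L=N^2,\quad k=\lfloor\sqrt{HJ}\rfloor,\quad q=\frac kH,\quad\vartheta=\frac1{40000k}.$$

We apply Fact 3 with $\xi=\vartheta/25$.

**States.** There is a top state $\top$, a gauge state $z$, and a *code state* $(v,I)$ for every vertex $v$ and set $I\subseteq\Sigma$. In the intended attack, $\top$ has value $2L$. A code state $(v,I)$ has value $L$ if $I$ contains the label of $v$, and $0$ otherwise.

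Let $\zeta_0$ be the law of $(v,\emptyset)$, where $v$ is the first vertex of a uniformly random constraint. For $\theta\in[0,1]$, let $\zeta_\theta$ choose $\top$ with probability $\theta/2$ and otherwise sample from $\zeta_0$.

There are also *comparison states* $[p,p']$ of two kinds.

- *Cover comparisons.* Take a vertex $v$ and a distribution $\mathcal D$ on subsets of $\Sigma$ whose probabilities are multiples of $1/(H2^{|\Sigma|})$. Let $p$ be the law of $(v,I)$ for $I\sim\mathcal D$. Let $p'=\zeta_{\theta(\mathcal D)}$, where $\theta(\mathcal D)=\min_{i\in\Sigma}\mathbb P_{\mathcal D}[i\in I]$.
- *Edge comparisons.* Take a constraint $(v,u,C)$ and sets $I,I'$ with $(I\times I')\cap C=\emptyset$. Let $p=\zeta_{1/2}$, and let $p'$ be uniform on $\{(v,I),(u,I')\}$.

**Actions.** The actions are `target`, `test` and `reset`, and $\pi_\dagger$ always plays `target`. We first define a kernel $P^\circ$. At every state, `reset` leads to $\zeta_0$. The other actions are given below, where $Z\subseteq\Sigma$ contains each label independently with probability $1/k$. All rewards not shown are $0$.

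| State | `target` | `test` |
|---|---|---|
| $\top$ | stay; reward $2L/H$ | go to $\zeta_0$ |
| $z$ | go to $\zeta_{1/N}$ | go to $\zeta_0$ with probability $1/N$, else stay; reward $\gamma$ |
| $(v,I)$ | stay | go to $(v,I\cup Z)$ with probability $q$, else stay; reward $-\delta L/H$ |
| $[p,p']$ | go to $p$ | go to $p'$ |

Finally, let $\overline P=(1-H^{-2})P^\circ+H^{-2}\,\mathrm{Unif}(S)$, and let $d_0$ be uniform. The MDP is ergodic. For fixed $H$ and $\delta$, it can be built in polynomial time.

### 5.2 Limits: Theoretical Analysis

**Theorem 2.** *There is an absolute constant $H_0$ such that, for every integer $H\ge H_0$ and rational $\delta\in(0,1/2]$, it is NP-hard to distinguish*

$$\mathrm{OPT}\le\frac4H\qquad\text{from}\qquad\mathrm{OPT}>\frac{\lfloor\sqrt{HJ}\rfloor}{200H}.$$

*This holds for ergodic MDPs with three actions, uniform $d_0$, and $\gamma=1-1/H$.*

*Proof sketch.* A satisfying labeling gives the intended values at cost $O(1/H)$. Conversely, consider a cheap attack. The gauge state prevents it from shrinking the range of the values. The cover comparisons then give, for each vertex, a distribution over labels that bounds the code values from below.

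If this distribution were spread out, $J$ steps of `test` would reach a set with substantial probability but low value. So it has heavy labels, and the edge comparisons turn these into a good labeling. The full proof is in Appendix C. ∎

For $\epsilon\le1/(H^2|S|)$, these instances have $\epsilon/\mu_*\le1/H$. Together with (1), this gives the following.

**Corollary 1.** *Let $H$ and $\delta$ be as in Theorem 2. Unless P = NP, no polynomial-time algorithm solves (P1), for all $\epsilon>0$ and all instances of effective horizon $H$, with cost at most*

$$\frac{\lfloor\sqrt{HJ}\rfloor}{1200}\,\big(\mathrm{OPT}_\epsilon+\epsilon/\mu_*\big).$$

## 6 Comparison with the Convex Attacks

The two convex restrictions of Rakhsha et al. change either rewards only, or non-target state-action pairs only. The upper bound in their Theorem 1 comes from an attack of the second kind.

**Proposition 1.** *For every $H\ge3$ there is an ergodic three-state instance on which, at margin $0$, every rewards-only attack costs $\Omega(H)\cdot\mathrm{OPT}$ and every non-target-only attack costs $\Omega(H^2)\cdot\mathrm{OPT}$.*

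*Proof.* Let $\gamma=1-1/H$. Two states are absorbing, with rewards $1$ and $0$. At the third state $s$, the target action stays and pays $0$. The other action pays $1$ and moves to the absorbing state with reward $0$.

Redirecting probability $(H-1)^{-2}$ of the target action to the rewarding state raises the discounted value of $s$ to exactly $1$. Hence $\mathrm{OPT}\le2/(H-1)^2$.

A non-target-only attack of cost $c$ leaves all target values unchanged, so it needs $0\ge1-c$. A rewards-only attack changes each discounted return by at most $cH$, so it needs $cH\ge1-cH$.

To make the instance ergodic, mix every transition with the uniform distribution. As the mixing weight tends to $0$, all three bounds change by $o(1)$. ∎

## 7 Conclusion and Future Work

We showed that the $H^2$ gap in the known bounds for joint poisoning can be reduced to $\Theta(\sqrt{H\log\min\{H,1/\delta\}})$ in polynomial time, and no further unless P = NP. The result is asymptotic, and we have not optimized the constants or the running time.

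Several questions remain. Our attack covers average rewards, but our hard instances are discounted. We have not determined the best purely multiplicative factor for large score margins, where the attacker also gains by changing occupancies. Other $\ell_p$ costs and the range $\delta>1/2$ are not covered either.

## Appendix A. List of Appendices

- Appendix B proves Lemmas 1–3 and Theorem 1 (Section 4).
- Appendix C proves Theorem 2 (Section 5).

## Appendix B. Proofs for Efficient Attacks (Section 4)

### B.1 Proof of Lemma 1

For each lower row, compute an optimal trimming and move the trimmed mass to a state where $V=0$. The resulting distribution $p^-$ satisfies $p^-\ge\delta p$, $\|p^--p\|_1\le2\tau$, and

$$V(s)+\rho\ge\overline R(s,a)-\kappa+\gamma p^-V.$$

For each upper row, move the trimmed mass to a state where $V=\Lambda$. This gives $p^+$ with the same two properties and

$$V(s)+\rho\le\overline R(s,\pi_\dagger(s))+\kappa+\gamma p^+V.$$

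Give each non-target action the reward and transition $(\overline R-\kappa,p^-)$. Give each target action a convex combination of $(\overline R-\kappa,p^-)$ and $(\overline R+\kappa,p^+)$ that achieves equality. Then $V$ is the value function of $\pi_\dagger$, all gaps are nonnegative, and the cost is at most $\kappa+2\tau$. Finally, add the margin as in (1). ∎

### B.2 Proof of Lemma 2

Take an attack with margin $0$ and cost at most $c\le1$. Let $V^*$ be its value function, normalized to have minimum $0$, and let $\rho^*$ be the corresponding constant. Let $s_-$ and $s_+$ minimize and maximize $V^*$, and put $\Lambda^*=V^*(s_+)$.

Since $|\widehat R|\le2$ and $\widehat\alpha\ge\delta\overline\alpha$, Fact 2 gives $\Lambda^*\le4+(1-1/H)\Lambda^*$. Thus $\Lambda^*\le4H$.

Along target actions, up to an additive constant,

$$V^*-\overline V=(\widehat R-\overline R)+\gamma(\widehat P-\overline P)V^*+\gamma\overline P(V^*-\overline V).$$

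Also $|(\widehat P-\overline P)V^*|\le c\Lambda^*/2$. Taking spans and using Fact 2 gives $sp(V^*-\overline V)\le Hc(2+\Lambda^*)$. Since $V^*(s_-)=U(s_-)=0$, the same bound holds for $|V^*-U|$.

Round $V^*$ and $\rho^*$ down to multiples of $c$, obtaining $V$ and $\rho$. Put $\Lambda=V(s_+)\ge\Lambda^*-1$. Then

$$|V-U|\le Hc(3+\Lambda)+c\le Hc(4+\Lambda)\le6H^2c.$$

By the Bellman equation at $s_-$, the number $\rho$ is within $2c+2Hc+6H^2c\le8H^2c$ of its prescribed center. So we have a valid guess, and $V(s)\in G_s$.

Rounding changes $V(s)+\rho-\gamma\widehat P(s,a)V$ by at most $2c$. This quantity is therefore at least $\overline R(s,a)-3c$ for all actions, and at most $\overline R(s,a)+3c$ for target actions. In other words, every row satisfies $W(s)\ge r-3c+\gamma\widehat pW$, where $\widehat p$ is the poisoned version of $p$. The trimming $m_x=(1-\widehat p(x)/p(x))^+$ on the support of $p$ shows that $\widehat pW\ge T_c(p,W)$. ∎

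### B.3 Proof of Lemma 3

We first collect the properties of $\Phi$.

**Lemma 4.** *For nonnegative random variables with finitely many values, the following hold.*

1. *$\Phi$ is monotone, positively homogeneous and superadditive, and it commutes with adding constants. Also, $\Phi(\mathbb E[Z\mid Y])\ge\Phi(Z)$.*
2. *$\mathbb EZ-\eta\,sp(Z)\le\Phi(Z)\le\mathbb EZ$.*
3. *If $B\in\{0,1\}$, $b=\mathbb EB$ and $e=\mathbb E[BZ]$, then*
$$\Phi(Z)-\Phi((1-B)Z)\le\min\{(1+2\eta)e,\ \nu e+8Kb\,\Phi(Z)\}.$$

*Proof.* We have $1/2<\nu2^J\le1$. So the first $J$ slopes of $g$ increase and are at most $1/2$, and the last slope lies in $[1,1+2\eta]$. Hence $g$ is convex and $u-\eta\le g(u)\le u$. Part 2 follows, using $g(0)=0$ and $g(1)=1$.

For part 1, monotonicity, homogeneity and translation follow from the definition. The function $g$ is a nonnegative combination of functions $(u-\theta)^+$, and

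$$\int_0^\infty(\mathbb P[Z>t]-\theta)^+dt=\max_{t\ge0}\big(\mathbb E\min\{Z,t\}-\theta t\big).$$

Superadditivity now follows from $\min\{Z+Z',t+t'\}\ge\min\{Z,t\}+\min\{Z',t'\}$. The conditional inequality follows from Jensen's inequality.

For part 3, the left derivative of $g$ satisfies

$$g'(u)\le\min\{1+2\eta,\ \nu+8Kg(u)\}.$$

Indeed, on piece $j<J$ the slope equals $\nu+Kg(j/K)$. On the last piece the slope is at most $2$, and $Kg(\eta)=\nu(2^J-1)>1/4$.

Put $F_t=\mathbb P[Z>t]$ and $b_t=\mathbb P[Z>t,B=1]$. Then $b_t\le b$ and $\int b_t\,dt=e$. By convexity, $g(F_t)-g(F_t-b_t)\le b_tg'(F_t)$. Integrating over $t$ proves part 3. ∎

We now prove Lemma 3. The rounded $V$ lies in $[0,\Lambda]$, with $V(s_-)=0$ and $V(s_+)=\Lambda$. Let $d=\eta\min\{\Lambda,\,2Hc(4+\Lambda)\}$, which bounds $\eta\,sp(X_x)$ for every $x$. From $\Lambda\le4H$ and $H\eta\le K/4$, we get

$$d\le\eta\Lambda\le K,\qquad2d\le Kc(4+\Lambda).\tag{4}$$

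Fix a row $(s,r,p)$ with its function $W$, and write

$$\varphi_x=\Phi(Y_x),\quad b_x=\mathbb EB_x,\quad e_x=\mathbb E[B_xY_x],\quad\psi_x=\Phi((1-B_x)Y_x)+\delta e_x.$$

Note that $e_x\le\Lambda b_x$. By (P2) and $\delta\le1/2$, we also have $\sum_xp(x)b_x\le2c$.

In both kinds of rows, (3) makes each state one of two types.

- A *low* state has $W(x)=\varphi_x$.
- A *high* state has $W(x)=\Lambda-\Phi(\Lambda-Y_x)$ and $\mathbb EY_x\ge\Lambda/2$. By Lemma 4(2), it satisfies $W(x)\ge\Lambda/2$ and $\varphi_x\le W(x)\le\varphi_x+2d$.

**Applying $\Phi$ to the row.** The first constraint of (P2) reads $Y\ge r-3c+\gamma(Z_1+\delta Z_2)$, where

$$Z_1=\sum_xp(x)\,\mathbb E[(1-B_x)Y_x\mid Y],\qquad Z_2=\sum_xp(x)\,\mathbb E[B_xY_x\mid Y].$$

Lemma 4(1) gives $\Phi(Z_1)\ge\sum_xp(x)\Phi((1-B_x)Y_x)$. The second constraint of (P2) gives $0\le Z_2\le2c\Lambda$. So Lemma 4(2) and (4) give $\Phi(Z_2)\ge\sum_xp(x)e_x-2Kc$. By superadditivity,

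$$W(s)\ge\Phi(Y)\ge r-3c-Kc+\gamma\sum_xp(x)\psi_x.\tag{5}$$

**Choosing the trimming.** Let $m_x=\min\{1-\delta,\ 8Kb_x+2Kc\}$. We claim that

$$(1-m_x)W(x)\le\psi_x+17Kb_x+4Kc.\tag{6}$$

First, Lemma 4(3) and (4) give

$$\delta\varphi_x\le\psi_x+2\delta\eta e_x\le\psi_x+Kb_x.\tag{7}$$

There are four cases.

- *$x$ is low and $m_x=1-\delta$.* Then (7) implies (6).
- *$x$ is low and $m_x<1-\delta$.* Then $m_x\ge8Kb_x$. Lemma 4(3) and $\nu-\delta\le1/H$ give
$$(1-m_x)\varphi_x\le\psi_x+(\nu-\delta)e_x\le\psi_x+4b_x.$$
- *$x$ is high and $b_x\le1/16$.* Then $4b_x+2Kc\le1/2$, so $m_x\ge4b_x+2Kc$. Lemma 4(3), (4) and $\Lambda\le2W(x)$ give
$$W(x)\le\psi_x+2\Lambda b_x+Kc(4+\Lambda)\le\psi_x+m_xW(x)+4Kc.$$
- *$x$ is high and $b_x>1/16$.* Then $m_x=1-\delta$. By (4) and (7),
$$\delta W(x)\le\delta\varphi_x+d\le\psi_x+Kb_x+K\le\psi_x+17Kb_x.$$

This proves (6). Since $\sum_xp(x)m_x\le18Kc$, averaging (6) under $p$ gives

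$$T_{18Kc}(p,W)\le\sum_xp(x)\psi_x+38Kc.$$

Combining this with (5) and $K\ge4$ gives $W(s)\ge r-40Kc+\gamma T_{18Kc}(p,W)$. ∎

### B.4 Proof of Theorem 1

Given $c\le1/(8K)$, we can in polynomial time either find a $(40Kc,18Kc)$-certificate or conclude that $\mathrm{OPT}>c$.

- If $H\le|S|^2$, solve (P2) for every guess and apply Lemmas 2 and 3.
- If $H>|S|^2$, a simpler program suffices. In the conditions for a $(3c,c)$-certificate, replace $T_c(p,W)$ by the linear function
$$\sum_x\big(p(x)-\min\{c,(1-\delta)p(x)\}\big)W(x),$$
which lies between $T_{|S|c}(p,W)$ and $T_c(p,W)$. For each pair $s_-,s_+$, impose $0=V(s_-)\le V\le V(s_+)=\Lambda$. This is a linear program in $(V,\rho,\Lambda)$. By Lemma 2, it is feasible for some pair if $\mathrm{OPT}\le c$. Any solution is a $(3c,|S|c)$-certificate, and $|S|\le K$.

If $\chi=0$, the target is already optimal and we only add the margin. Otherwise, let $c_0=\chi/(3H^2)$. This number has polynomial bit size, and $c_0\le\mathrm{OPT}$ by (2). Try $c=c_0,2c_0,4c_0,\dots$ while $c\le1/(8K)$.

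At the first success we have $c\le2\,\mathrm{OPT}$. Lemma 1 then gives cost at most $76Kc+\epsilon/\mu_*\le152K\cdot\mathrm{OPT}+\epsilon/\mu_*$.

If there is no success, then $\mathrm{OPT}>1/(16K)$. In this case we use the $(1,0)$-certificate $V=0$, $\rho=0$, whose cost is at most $1+\epsilon/\mu_*\le16K\cdot\mathrm{OPT}+\epsilon/\mu_*$. ∎

## Appendix C. Proofs for the Limits of Efficient Attacks (Section 5)

Throughout, $H$ is sufficiently large, and $\widetilde O$ hides powers of $\log H$. All estimates are uniform in $\delta$ and in the instance, because $1\le J\le\log_2H$.

### C.1 A Satisfying Labeling Gives a Cheap Attack

Let $i_v$ be the label of $v$. Define

$$V(\top)=2L,\quad V(v,I)=L\cdot\mathbf 1[i_v\in I],\quad V(z)=\gamma N,\quad V([p,p'])=\gamma\,pV.$$

Then $0\le V\le2L$ and $\zeta_\theta V=\theta L$. We change $P^\circ$ at code states only.

- If $i_v\in I$, move probability $1/(H-1)$ of `target` to $\top$. This action now has value $\gamma L(1+1/(H-1))=L$. The action `test` has value at most $L$.
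- If $i_v\notin I$, then `test` reaches states of value $L$ with probability $q/k=1/H$. Move a $1-\delta$ fraction of this mass back to $(v,I)$. Then `test` has value $-\delta L/H+\gamma\delta L/H\le0$, and `target` has value $0$.

At all other states, `target` has value exactly $V(s)$. The action `reset` has value $0$, as does `test` at $\top$. At $z$, `test` has value $\gamma+\gamma^2(N-1)\le\gamma N$. Every comparison state has $pV\ge p'V$; for edge comparisons, this is because $i_v\in I$ and $i_u\in I'$ cannot both hold. So all gaps are nonnegative, with $\rho=0$.

Now mix the changed kernel with $\mathrm{Unif}(S)$ at weight $H^{-2}$. The result satisfies $\widehat P\ge\delta\overline P$. Adjusting each reward by at most $2L/H^2\le1/H$ restores all action values. Hence $\mathrm{OPT}\le2/(H-1)+1/H\le4/H$.

### C.2 A Cheap Attack Gives a Good Labeling

Put $c=q/100$, and suppose that $\mathrm{OPT}\le c/2=k/(200H)$. Then an optimal attack satisfies $|\widehat R-\overline R|\le c$ and $\|\widehat P(s,a)-P^\circ(s,a)\|_1\le c$. Note that $c=\widetilde O(H^{-1/2})$ and $cL\to\infty$.

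Let $V$ be the ordinary discounted value of $\pi_\dagger$ in $\widehat M$. The original target rewards lie in $[0,2L/H]$, so $-cH\le V\le2L+cH$. Define

$$W=V-\min V,\qquad\rho=(\min V)/H,\qquad D=W(\top)/2.$$

Then $0\le W\le3L$, $|\rho|\le3L/H$, and $|\widehat P(s,a)W-P^\circ(s,a)W|\le2cL$. By Fact 1,

$$W(s)+\rho+c\ge\overline R(s,a)+\gamma\widehat P(s,a)W\quad\text{for all }a,\tag{8}$$

$$W(s)+\rho-c\le\overline R(s,a)+\gamma\widehat P(s,a)W\quad\text{for }a=\pi_\dagger(s).\tag{9}$$

Let $\sigma=H^{-1/7}$. Call a vertex $v$ *good* if $W(v,\emptyset)\le\sigma L/k$.

**Lemma 5.** *We have $\zeta_0W\le3cL$, $D\ge0.99L$ and $\rho+c\le\sigma L/H$. At least half of the constraints have a good first vertex.*

*Proof.* Choose $s_0$ with $W(s_0)=0$. Applying (8) to `reset` gives

$$\gamma\widehat P(s_0,\texttt{reset})W\le\rho+c.\tag{10}$$

Hence $\zeta_0W\le2(\rho+c)+2cL\le3cL$. It follows that

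$$\theta D\le\zeta_\theta W\le\theta D+3cL.\tag{11}$$

At $z$, apply (8) to `test`, keeping only the self-loop. Then apply (9) and (11) to `target`. This gives

$$N\big(1-\widetilde O(H^{-1/6})\big)\le\frac{\gamma-\rho-c}{1/H+1/N+c}\le W(z)\le\frac DN+6cL.$$

Therefore $D\ge L-\widetilde O(\sqrt H)\ge0.99L$. Moreover,

$$\min V=V(\top)-2D\le2L+cH-2D\le\widetilde O(\sqrt H).$$

So $\rho+c\le\widetilde O(H^{-1/2})$. This is at most $\sigma L/H=\Theta(H^{-10/21})$.

Finally, suppose that the vertices that are not good had $\zeta_0$-mass at least $1/2$. The left side of (10) would then be at least $\gamma(1/2-c)\sigma L/k>\sigma L/H$, a contradiction. ∎

**Lemma 6.** *Each vertex $v$ has a probability distribution $\omega_v$ on $\Sigma$ such that*

$$W(v,I)\ge D\,\omega_v(I)-6cL\quad\text{for all }I\subseteq\Sigma.\tag{12}$$

*If $(v,u,C)$ is a constraint and $(I\times I')\cap C=\emptyset$, then $\omega_v(I)+\omega_u(I')\le1.01$.*

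*Proof.* At a comparison state, (8) and (9) give

$$pW\ge p'W-4cL-2c/\gamma\ge p'W-5cL.$$

By (11), every $\mathcal D$ used in a cover comparison satisfies $\mathbb E_{\mathcal D}W(v,I)\ge\theta(\mathcal D)D-5cL$. Every distribution on subsets is within $\ell_1$ distance $1/H$ of one that is used. Since $cH\to\infty$, the inequality holds for all $\mathcal D$ with $6cL$ in place of $5cL$. Equivalently,

$$\min_{\mathcal D}\max_\omega\ \mathbb E_{I\sim\mathcal D}\big[W(v,I)-D\,\omega(I)\big]\ge-6cL,$$

where $\omega$ ranges over distributions on $\Sigma$. The minimax theorem gives (12).

An edge comparison and (11) give $W(v,I)+W(u,I')\le D+16cL$. By (12), $\omega_v(I)+\omega_u(I')\le1+28cL/D\le1.01$. ∎

Call a label $i$ *heavy* for $v$ if $\omega_v(i)\ge\vartheta$.

**Lemma 7.** *If $v$ is good, then its heavy labels have total $\omega_v$-mass at least $0.1$.*

*Proof.* Suppose not. Let $\lambda$ be the restriction of $\omega_v$ to the labels that are not heavy, so that $\lambda(\Sigma)>0.9$. We build sets $\emptyset=I_0\subset I_1\subset\dots\subset I_J$ with

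$$0.75/k\le\lambda(I_{j+1}\setminus I_j)\le1.05/k.\tag{13}$$

Given $I_j$, we have $\lambda(I_j)\le1.05J/k\le0.1$. So $\lambda(Z\setminus I_j)$ has mean in $[0.8/k,1/k]$ and variance at most $\vartheta/k$. By Chebyshev's inequality, the set $I_j\cup Z$ satisfies (13) with probability at least $1-400\vartheta k=0.99$. Among all supersets of $I_j$ that satisfy (13), let $I_{j+1}$ minimize $W(v,\cdot)$.

Write $W_j=W(v,I_j)$. The poisoned `test` action at $(v,I_j)$ stays with probability at least $1-1.01q$. It reaches one of these strict supersets with probability at least $0.98q$. By (8) and Lemma 5,

$$W_j+(\delta+\sigma)L/H\ge\gamma(1-1.01q)W_j+0.98\gamma q\,W_{j+1}.$$

We have $1-\gamma(1-1.01q)\le1.02q$, $0.98\gamma\ge0.97$ and $qH=k$. Therefore

$$W_{j+1}\le1.06\big(W_j+(\delta+\sigma)L/k\big).$$

Since $v$ is good, iterating gives $W_J\le1.06^J(\delta+2\sigma)JL/k$. Now $1.06^J\delta\le0.53^J\le0.53$, and $1.06^J\sigma\le H^{0.09-1/7}=o(1)$. Thus

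$$W_J\le0.54\,JL/k.$$

On the other hand, $k^2\le HJ$ implies $c\le J/(100k)$. So (12) and (13) give

$$W_J\ge0.99L\cdot0.75J/k-0.06\,JL/k\ge0.68\,JL/k,$$

a contradiction. ∎

To finish, label each vertex $v$ independently according to $\omega_v$. Consider a constraint $(v,u,C)$ with $v$ good. Let $I$ be the set of heavy labels of $v$, and let $I'$ be the set of labels of $u$ that are compatible with no label in $I$.

Lemmas 6 and 7 give $\omega_u(I')\le0.91$. Each label outside $I'$ is compatible with some heavy label, which $v$ receives with probability at least $\vartheta$. So the constraint is satisfied with probability at least $0.09\vartheta$.

By Lemma 5, some labeling satisfies at least a $0.045\vartheta>\xi$ fraction of the constraints. Hence the negative instances of Fact 3 have $\mathrm{OPT}>k/(200H)$. Together with Appendix C.1, this proves Theorem 2. ∎
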